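# Near-Optimal Feature Matching without Relaxing the Distortion Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given candidate point matches between two images, we look for a bijection of conformal distortion at most $K$ that realizes as many of them as possible. Lipman, Yagev, Poranne, Jacobs and Basri gave an algorithm for this problem whose energy converges to a critical value on a convex subset of the maps of a fixed mesh. We give a different algorithm, which builds its own mesh and has a global guarantee. Fix a rational $K>1$, and suppose that the points lie on an integer grid of side $\Delta$. In time $2^{(\varepsilon^{-1}\log\Delta)^{O(1)}}$ the algorithm returns a piecewise affine bijection of distortion at most $K$ that realizes at least $\lfloor(1-\varepsilon)\mathrm{OPT}\rfloor$ matches. Here OPT is the maximum over all $K$-quasiconformal maps of the plane. The bound $K$ is not relaxed, and the rounding cannot be removed in general. The proof rests on a quantitative decrease of extremal distortion when a small fraction of the points is discarded.

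**Additional Key Words and Phrases:** feature correspondence, bounded distortion, approximation schemes, Teichmüller space

## 1. INTRODUCTION

Local descriptors propose many false matches between two images, and geometric consistency is the usual way to recognize the true ones. For non-rigid scenes, Lipman et al. [2014] call a set of matches consistent if a single deformation of bounded distortion realizes it. For candidate pairs $(p_i,q_i)$, $i=1,\dots,N$, their $\ell_0$ problem is equivalent to

$$\mathrm{OPT}_K=\max_{f\in\mathcal F_K}\#\{i: f(p_i)=q_i\}. \tag{1}$$

We take $\mathcal F_K$ to be the set of all orientation-preserving $K$-quasiconformal homeomorphisms of the plane. Such a map has conformal distortion $\sigma_{\max}(Df)/\sigma_{\min}(Df)\le K$ almost everywhere.

Lipman et al. work on a Delaunay triangulation of the $p_i$ and minimize a smoothed objective by reweighted least squares. Their main theorem has two conclusions. The output is either constant or a bijection of distortion at most $K$. The energy decreases to a critical value on a convex subset of the feasible maps. The theorem gives no lower bound on the number of pairs matched.

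We keep the first conclusion, without the constant case, and replace the second by global near-optimality. For fixed rational $K>1$ and points on an integer grid of side $\Delta$, our algorithm matches at least $\lfloor(1-\varepsilon)\mathrm{OPT}_K\rfloor$ pairs. For fixed $\varepsilon$ its running time is quasi-polynomial in $\Delta$. It needs no initialization and no assumption on the outliers. Its output lives on a much finer mesh than the Delaunay triangulation, and the method is not meant to be practical.

The main obstacle is that $K$ must not increase. An optimal map may use all of the permitted distortion, so that any discretization of it is infeasible. Lowering $K$ by a fixed safety margin can destroy almost all the matches (Section 4.2). We proceed in three steps.

a) Discarding $\lceil\varepsilon n/2\rceil$ of $n$ matched points lowers the required distortion to $K-\eta$, where $\log(1/\eta)=O(\varepsilon^{-1}\log^3\Delta)$.

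b) The remaining points can be matched by a diffeomorphism determined by one rational function. On a small disk it is described, to accuracy $\eta^{O(1)}$, by a number of bits polynomial in $\log(1/\eta)$. This makes the very small margin $\eta$ usable.

c) After a few more points are discarded, dynamic programming finds the best consistent choice of local descriptions.

## 2. PREVIOUS WORK

We know of no earlier algorithm for (1) that has an approximation guarantee and keeps the bound $K$. This section describes the closest results and the methods that we borrow.

### 2.1 Reweighted least squares.

The algorithm of [Lipman et al. 2014] optimizes over the convex spaces of [Lipman 2012]. For majorization methods of this general kind, Bolte and Pauwels [2016] prove convergence of the iterates to critical points, under tameness and qualification conditions. Peng et al. [2022] prove recovery for robust linear regression under a condition on the design matrix, locally in the non-convex case. These results do not bound the objective in (1).

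### 2.2 Extremal quasiconformal maps.

Weber et al. [2012] and Lui et al. [2014] give numerical methods for maps of least distortion. Goswami et al. [2014] give a continuous procedure that comes within $\delta$ of the extremal dilatation in $O(\delta^{-4})$ iterations. In their problem all correspondences and the homotopy class are prescribed.

Our tools from this area are Teichmüller's theorem and the inequalities of Reich and Strebel [1974]. Approximating Teichmüller maps by maps governed by holomorphic differentials goes back to Ahlfors [1954]; see [Martin and Yao 2024] for diffeomorphic approximants. Switching off the distortion near punctures is also a known device, used for example by Farb and Masur [2008].

### 2.3 Low-distortion bijections.

Kenyon et al. [2004] study bijections of least metric distortion between finite sets, and Benjamini et al. [2026] study random instances on the line. There every point must be matched, and the bijection need not extend to the ambient space.

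### 2.4 Geometric approximation schemes.

We use the shifting technique of Hochbaum and Maass [1985] and dynamic programming on a shifted dissection, as in [Arora 1998]. Discarding a small part of an optimal solution at each level also underlies the quasi-polynomial scheme of Adamaszek and Wiese [2013]. Our short local descriptions use the entropy bound for analytic functions [Kolmogorov and Tikhomirov 1959], in the spirit of the local expansions of Greengard and Rokhlin [1987].

## 3. APPROACH

Identify the plane with $\mathbb C$, and let $\mathbb G=\{0,\dots,\Delta\}^2$, where $\Delta\ge2$. The input consists of $N\geq1$ pairs $(p_i,q_i)\in\mathbb G\times\mathbb G$ with the $p_i$ distinct.

We also allow an integer tolerance $0\le t\le\Delta$. Let $U_i=q_i+[-t,t]^2$. A map $f$ *matches* pair $i$ if $f(p_i)\in U_i$, and $\mathrm{OPT}_K$ is the largest number of pairs matched by a member of $\mathcal F_K$. Problem (1) is the case $t=0$.

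Throughout, $K>1$ is a fixed rational number, $k=(K-1)/(K+1)$, and $\varepsilon\in\{1/2,1/3,\dots\}$. The letter $C$ and the $O$-notation stand for constants that depend only on $K$ and may change between occurrences. Logarithms are to base 2. We write $D(x,r)$ for an open disk. Integrals are with respect to area, over $\mathbb C$ unless indicated.

### 3.1 Quasiconformal mapping spaces

The Beltrami coefficient of $f\in\mathcal F_K$ is $\mu_f=\bar\partial f/\partial f$, and $|\mu_f|\le k$. We use four classical facts. For the first two see [Ahlfors 2006, Ch. V] and [Astala et al. 2009, Chs. 3–5]. For the others see [Gardiner and Lakic 2000].

**(F1) Existence and quasisymmetry.** Every measurable $\mu$ with $|\mu|\le k$ is the coefficient of a map in $\mathcal F_K$, unique up to post-composition with a similarity $Az+B$. Two maps with the same coefficient on an open set differ there by post-composition with a holomorphic function. There is an integer $H=H(K)$ such that, for $f\in\mathcal F_K$ and $y\neq z$,

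$$|f(x)-f(z)|\le H\max(r^K,r^{1/K})\,|f(y)-f(z)|,\qquad r=\frac{|x-z|}{|y-z|}. \tag{2}$$

**(F2) Principal solutions.** Let $\mathcal C$ be the Cauchy transform, that is, convolution with $1/(\pi z)$. Let $\mathcal B=\partial\mathcal C$ be the Beurling transform. There is $\gamma>2$ with $k\|\mathcal B\|_{L^\gamma\to L^\gamma}<1$. Put $\alpha=1-2/\gamma$. A compactly supported $\mu$ with $|\mu|\le k$ has the *principal solution*

$$w=z+\mathcal Cu,\qquad u=\mu(1+\mathcal Bu),\qquad \partial w=1+\mathcal Bu .$$

If $\mu$ is also Lipschitz, then every $g\in\mathcal F_K$ with $\mu_g=\mu$ is a $C^1$ diffeomorphism, and

$$\partial g=e^\sigma,\qquad |\sigma(z)-\sigma(z')|\le C\|\partial\mu\|_\gamma|z-z'|^\alpha . \tag{3}$$

Indeed, in Ahlfors' construction $\sigma$ equals $\mathcal C(I-\mu\mathcal B)^{-1}\partial\mu$ plus a constant.

**(F3) Teichmüller's theorem.** For finite $S\subset\mathbb C$ let

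$$Q(S)=\Big\{\varphi=\sum_{a\in S}\frac{c_a}{z-a}:\ \sum c_a=\sum ac_a=0\Big\},\qquad \|\varphi\|=\int|\varphi| .$$

These are the integrable holomorphic quadratic differentials on $\mathbb C\setminus S$. Suppose $|S|\ge3$. Two coefficients are equivalent if they have solutions that agree on $S$ and are isotopic relative to $S$. The classes $[\mu]$ form the Teichmüller space $T(S)$.

The map $\psi\mapsto[\,\|\psi\|\,\bar\psi/|\psi|\,]$, with $0\mapsto[0]$, is a homeomorphism from the open unit ball of $Q(S)$ onto $T(S)$. The displayed coefficient is the unique one of least distortion in its class. We denote the least distortion in $[\mu]$ by $K_0[\mu]$.

**(F4) The Reich–Strebel inequalities.** For $\varphi\in Q(S)$ of norm one put

$$I_\pm(\mu,\varphi)=\int|\varphi|\,\frac{\big|1\pm\mu\varphi/|\varphi|\big|^2}{1-|\mu|^2}.$$

Then $1/K_0[\mu]\le I_-(\mu,\varphi)$ for every such $\varphi$. If $[\mu]$ corresponds to $\psi\ne0$ in (F3), then $K_0[\mu]\le I_+(\mu,\psi/\|\psi\|)$.

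We need one standard consequence: if $|\mu_j|\le k$ and $\mu_j\to\mu$ almost everywhere, then $[\mu_j]\to[\mu]$. To see this, let $f_j$ and $f$ be solutions. The coefficients of $f_j\circ f^{-1}$ tend to zero almost everywhere, and their moduli are bounded away from one. One integrable function dominates the unit sphere of the finite-dimensional space $Q(f(S))$. By (F4) and dominated convergence, the least distortion in the class of $f_j\circ f^{-1}$ tends to one.

### 3.2 Model maps

Our parameters are

$$\eta=2^{-C_1\varepsilon^{-1}\lceil\log\Delta\rceil^3},\qquad \rho=C_2\Delta^4/\eta,\qquad h=\rho^{-C_3},$$

$$J=\lceil4\log(1/h)\rceil+1,\qquad b=10J/\varepsilon,\qquad M=b^J. \tag{4}$$

Here $C_1,C_2,C_3$ are sufficiently large integers, chosen in this order and depending only on $K$. In particular $\eta<K-1$. Put $K_1=K-\eta/2$ and $k_1=(K_1-1)/(K_1+1)$.

The extremal coefficients in (F3) are discontinuous, so we regularize them. For $S\subset\mathbb G$ and $\varphi\in Q(S)$ define

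$$\omega(z)=\operatorname{dist}\big(z,\ \mathbb Z^2\cup\{|\zeta|\ge\rho\}\big)^2,\qquad \Theta(w)=\frac{\bar w}{\max(1,|w|)},\qquad \nu_\varphi=k_1\Theta(\omega\varphi). \tag{5}$$

For a lattice point $a$, the function $\omega(z)/(z-a)$, extended by zero at $a$, is bounded by one and is 3-Lipschitz. The function $\Theta$ is 1-Lipschitz.

We call $g\in\mathcal F_K$ a *model map over $S$* if both of the following hold:

- $\mu_g=\nu_\varphi$ for some $\varphi\in Q(S)$ with $\|\varphi\|\le\rho^7$.
- There are $y,y'\in S$ with $|g(y)|,|g(y')|\le3\Delta$ and $|g(y)-g(y')|\ge1/2$.

### 3.3 Optimizing the number of matches

**Mesh.** For a shift $v\in\{0,\dots,M-1\}^2$ let $\Omega=[0,M]^2-v$. Divide $\Omega$ into squares of side $h$ and cut each along a diagonal. This gives a triangulation $\mathbf T$ whose vertices include all lattice points of $\Omega$.

Values at the vertices define a piecewise affine map $\Phi$. A triangle is *admissible* if $\partial\Phi\ne0$ and $|\bar\partial\Phi|\le k|\partial\Phi|$ on it. This means that the determinant is positive and the distortion is at most $K$. For rational values the test is exact.

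**Cells and tiles.** The square $\Omega$ is the cell of level $J$. A cell of level $j\ge1$ is divided into $b^2$ closed squares of side $b^{j-1}$. Those that do not meet its boundary are its *children*, and are cells of level $j-1$. Cells of level 0 have no children.

The *tile* of a cell is its interior minus the interiors of its children. The tiles and $\partial\Omega$ partition $\Omega$. A point of $\mathbb G$ *survives* if it is the lower left corner of a cell of level 0.

**Lists.** Put $d_j=b^{j-2}/8$ and $\Lambda=\lceil2(4H^2)^K\rceil$. For a cell $\Gamma$ of level $j$, choose a maximal $(d_j/\Lambda)$-separated set of vertices $x$ in its tile. The $O(b^4)$ disks $D(x,d_j/\Lambda)$ cover the vertices of the tile. Assign each vertex to one disk containing it.

Lemma 5 in the Appendix constructs, for each disk, a list of rational-valued functions on its vertices. Choosing one function per disk in all possible ways gives a list $\mathcal L(\Gamma)$ of functions on the vertices of the tile. We then *snap* each entry: if its value at some $p_i$ is within $h^2$ of $U_i$, that value is moved to the nearest point of $U_i$.

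The boundary list consists of the similarities $Az+B$ on $\partial\Omega$ with $A\ne0$, $|A|,|B|\le2/h$, and $A,B\in\frac{h^2}{8M}\mathbb Z^2$.

**Recursion.** Assign each triangle to the smallest cell $\Gamma$ containing it. Its vertices lie in the tile of $\Gamma$ or on $\partial\Gamma$. Unless $\Gamma=\Omega$, the curve $\partial\Gamma$ lies in the tile of the parent.

Let $Y$ be an entry of the parent's list, or of the boundary list if $\Gamma=\Omega$. Define

$$V(\Gamma,Y)=\max_X\Big(m(X)+\sum_{\Gamma'\text{ child of }\Gamma}V(\Gamma',X)\Big). \tag{6}$$

Here $m(X)$ is the number of pairs matched by $X$. The maximum is over those $X\in\mathcal L(\Gamma)$ that, together with $Y$, make every triangle assigned to $\Gamma$ admissible. An empty maximum is $-\infty$. By induction on the level, $\max_YV(\Omega,Y)$ is the largest number of matches among all choices of list entries that make every triangle admissible.

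> **Algorithm 1: Near-optimal correspondence filtering.**
>
> **Input:** pairs $(p_i,q_i)$, grid size $\Delta$, tolerance $t$, accuracy $\varepsilon$.
>
> **Output:** a triangulation and a piecewise affine map $\Phi$.
>
> 1. Record the translation $z+q_1-p_1$, on the triangulated unit grid of $[0,\Delta]^2$.
> 2. For every shift $v$ with $\mathbb G$ in the interior of $\Omega$:
>    - build the mesh, the cells and the lists;
>    - evaluate (6) from level 0 upwards;
>    - if $\max_YV(\Omega,Y)$ is finite, record a map attaining it.
> 3. Return a recorded map with the most matches.

**THEOREM 1.** *Fix a rational $K>1$. Let the pairs lie in $\mathbb G\times\mathbb G$, with the $p_i$ distinct. Let $0\le t\le\Delta$ be an integer and let $\varepsilon\in\{1/2,1/3,\dots\}$. Algorithm 1 is deterministic and stops after at most*

$$2^{\,C(\varepsilon^{-1}\log\Delta)^{19}}$$

*bit operations. Its output is an orientation-preserving piecewise affine bijection between two squares, equal to a similarity on the boundary. It has conformal distortion at most $K$ on every triangle, and it matches at least $\lfloor(1-\varepsilon)\mathrm{OPT}_K\rfloor$ pairs.*

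The Appendix contains the proof. We have not optimized the exponent.

## 4. EVALUATION

Our evaluation is mathematical. We compare the guarantee with the fixed-mesh formulation, and then give two examples with $t=0$.

### 4.1 Comparison with a fixed mesh

A non-constant feasible map $\Phi$ of [Lipman et al. 2014] is a bijection that is affine on the boundary of its mesh. Let $A$ be the linear part of the boundary map. By the divergence theorem, $A$ is the mean of $D\Phi$ and $\det A$ is the mean of $\det D\Phi$. In the operator norm this gives

$$\|A\|^2\le\operatorname{mean}\|D\Phi\|^2\le K\det A .$$

Thus $\Phi$, extended by its boundary map, belongs to $\mathcal F_K$. If any such map, on any triangulation, matches $n$ pairs, then Algorithm 1 matches at least $\lfloor(1-\varepsilon)n\rfloor$. This applies both to the output of their algorithm and to the global optimum of their non-convex problem with this boundary condition.

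### 4.2 Sensitivity to the distortion bound

Let $A(x,y)=(2x,y)$, and take the pairs $(p,Ap)$ for $p\in\{0,\dots,m\}^2$. Then $\mathrm{OPT}_2=N$. However, $\mathrm{OPT}_{K'}=o(N)$ as $m\to\infty$, for every fixed $K'<2$.

Otherwise, after scaling by $1/m$, a sequence of maps in $\mathcal F_{K'}$ would agree with $A$ on sets of at least $cm^2$ grid points of the unit square, for some $c>0$. The diameters of these sets are bounded below. By compactness of normalized quasiconformal maps, a subsequence converges locally uniformly to some $f\in\mathcal F_{K'}$.

Along a further subsequence the sets converge in the Hausdorff metric to a compact set $E$. Every neighborhood of $E$ eventually contains $cm^2$ disjoint open squares of side $1/m$, so $E$ has positive area. Since $f=A$ on $E$, we have $Df=A$ almost everywhere on $E$. This contradicts $K'<2$.

### 4.3 Necessity of rounding

Let $K=2$ and take the three pairs $0\mapsto0$, $3\mapsto1$, $4\mapsto9$ on the real axis. After scaling both planes, a map matching all three fixes $0,1,\infty$ and sends $3/4$ to $1/9$. By Teichmüller's theorem for four points, the least possible distortion is $e^d$. Here $d$ is the distance from $3/4$ to $1/9$ in the hyperbolic metric of $\mathbb C\setminus\{0,1\}$ with curvature $-1$ [Ahlfors 2006, Ch. III].

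The real segment is a shortest path, because any path can be folded into the closed upper half-plane, which is a convex ideal triangle. The modular function $\lambda$ maps the positive imaginary axis isometrically onto $(0,1)$, and Landen's identity reads

$$\lambda(2\tau)=\left(\frac{1-\sqrt{1-\lambda(\tau)}}{1+\sqrt{1-\lambda(\tau)}}\right)^2 .$$

It sends the value $3/4$ to $1/9$. Hence $e^d=2$ and $\mathrm{OPT}_2=3$.

By (F3), every map in $\mathcal F_2$ matching all three pairs has coefficient $\frac13\bar\varphi/|\varphi|$, with $\varphi=c/(z(z-3)(z-4))$. This is not constant on any open set. A piecewise affine member of $\mathcal F_2$ therefore matches at most two pairs. For $\varepsilon<1/3$, Theorem 1 would be false without the floor.

## 5. CONCLUSION

For fixed $K$ and points on a grid, bounded-distortion matching has an approximation scheme that is quasi-polynomial in the grid size and respects the distortion bound exactly. Discarding a few points creates a very small margin, and holomorphic structure makes it affordable to compute to that accuracy.

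The running time is quasi-polynomial in $N$ when $\Delta=N^{O(1)}$, but not in the bit length of arbitrary coordinates. The approximation ratio concerns the matched pairs, not the rejected ones. We leave open whether polynomial time is possible with the bound $K$ unchanged, and what can be guaranteed when the output must use a prescribed mesh.

## APPENDIX

Theorem 1 follows from the next theorem and three lemmas. All use the parameters (4).

**THEOREM 2.** *For every $S\subset\mathbb G$ and $f\in\mathcal F_K$, some map in $\mathcal F_{K-\eta}$ agrees with $f$ at all but at most $\lceil\varepsilon|S|/2\rceil$ points of $S$.*

**LEMMA 3.** *Let $S\subset\mathbb G$, $|S|\ge2$, and $f\in\mathcal F_{K-\eta}$. There are $\varphi\in Q(S)$ with $\|\varphi\|\le\rho^7$ and $g\in\mathcal F_K$ with $\mu_g=\nu_\varphi$, such that $g=f$ on $S$.*

**LEMMA 4.** *Every model map $g$ has the following properties.*

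1. *$|g(z)|\le(1+|z|)/h$ for all $z$.*
2. *There are $A,B$ with $|A|,|B|\le1/h$ such that $|g(z)-Az-B|\le h^2/2$ for $|z|\ge h^{-3}$.*
3. *If $|\Phi-g|\le2h^2$ at the vertices of a triangle of $\mathbf T$, then that triangle is admissible.*

**LEMMA 5.** *Let $x$ be a vertex of $\mathbf T$ and $d\in\{d_0,\dots,d_J\}$. In time $2^{O(\log^2M)}$ one can compute a list of rational-valued functions on the vertices in $D(x,d/\Lambda)$ with the following property. If $S\subset\mathbb G$ has at most one point in $D(x,4d)$, then every model map over $S$ is within $h^2$ of some list entry at all these vertices.*

### Proof of Theorem 1

*Part (i): feasibility.* Every recorded map has only admissible triangles and is a similarity on the boundary. A non-degenerate orientation-preserving simplicial map that takes the boundary of its mesh bijectively onto the boundary of a polygon is a bijection onto that polygon [Lipman 2014, Theorem 1]. This proves the assertions on bijectivity and distortion.

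*Part (ii): a large surviving set.* Let $f\in\mathcal F_K$ match $n=\mathrm{OPT}_K$ pairs, with source points $S$. If $\lfloor(1-\varepsilon)n\rfloor\le1$, the recorded translation suffices, so assume otherwise. Theorem 2 gives $f_1\in\mathcal F_{K-\eta}$ agreeing with $f$ on a set $S_1\subset S$ with $|S_1|\ge n-\lceil\varepsilon n/2\rceil$.

A point $p\in\mathbb G$ survives exactly when $p+v\in[0,M)^2$ and none of the $2J$ base-$b$ digits of its coordinates is $0$ or $b-1$. For a uniformly random shift this fails with probability at most

$$\frac{2\Delta}M+\frac{4J}b\le\frac{5J}b=\frac\varepsilon2 .$$

Fix a shift for which at most $\lfloor\varepsilon n/2\rfloor$ points of $S_1$ fail. Let $S_2$ be the set of survivors in $S_1$. Since $\lceil s\rceil+\lfloor s\rfloor\le\lceil2s\rceil$ for real $s$,

$$|S_2|\ge n-\lceil\varepsilon n\rceil=\lfloor(1-\varepsilon)n\rfloor\ge2 .$$

A survivor has distance at least $b^{J-1}\ge h^{-4}$ from $\partial\Omega$. Hence the algorithm examines this shift, and $|z|\ge h^{-3}$ on $\partial\Omega$.

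*Part (iii): a model map.* Apply Lemma 3 to $f_1$ and $S_2$. The resulting map $g$ matches all pairs with source in $S_2$.

If $g(S_2)$ has diameter less than $1/2$, we enlarge it as follows. If the horizontal range of its bounding box contains no integer, translate $g$ horizontally until that range first touches one. Do the same vertically. The bounding box now contains a lattice point. Dilate about this point until the diameter is $1/2$.

During these motions, integer coordinates stay fixed. Every other coordinate stays in the closed unit interval with integer ends that contained it. Since the $U_i$ have integer corners, the matches are preserved. The coefficient of $g$ is unchanged, and each $U_i$ lies in $D(0,3\Delta)$. So in all cases we obtain a model map $g$ over $S_2$ that matches these pairs.

*Part (iv): the lists approximate $g$.* Let $x$ lie in the tile of a cell of level $j$. We claim that $D(x,4d_j)$, whose radius is $b^{j-2}/2$, contains at most one survivor.

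For $j\le1$ the radius is less than $1/2$, so the claim is clear. For $j\ge2$, a survivor $p$ lies in a cell of level $j-2$. The interior of the parent of that cell contains $D(p,b^{j-2})$. But $x$ is not interior to any cell of level $j-1$. Hence $|x-p|\ge b^{j-2}$, which proves the claim.

By Lemma 5, before snapping, each $\mathcal L(\Gamma)$ has an entry within $h^2$ of $g$. After snapping, this entry is within $2h^2$ of $g$ and matches every pair whose source lies in $S_2$ and in the tile. By Lemma 4(2), the boundary list has an entry within $h^2$ of $g$ on $\partial\Omega$.

By Lemma 4(3), these entries make every triangle admissible. The recursion (6) therefore finds at least $|S_2|$ matches.

*Part (v): running time.* The numbers of shifts, cells, vertices and boundary entries are $M^{O(1)}$. Each tile list has size $2^{O(b^4\log^2M)}$, and the total time is polynomial in these quantities.

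Put $L=\varepsilon^{-1}\log^3\Delta$. By (4), we have $J=O(L)$, $b=O(L/\varepsilon)$ and $\log M=O(L\log L)$. Thus

$$b^4\log^2M=O(\varepsilon^{-10}\log^{18}\Delta\,\log^2L)=O\big((\varepsilon^{-1}\log\Delta)^{19}\big).\qquad\square$$

### Estimates for differentials

Let $S\subset\mathbb G$, so that $|S|\le4\Delta^2$. If $\varphi\in Q(S)$ and $c^*=\max|c_a|$, then

$$c^*\le\|\varphi\|\le C\Delta^3c^*,\qquad \int_{|z|\ge r}|\varphi|\le\frac{C\Delta^4c^*}{r}\quad(r\ge4\Delta). \tag{7}$$

For the lower bound, integrate $2\pi|c_a|\le\oint_{|z-a|=r}|\varphi|\,|dz|$ over $0<r<1$. For the tail, the two relations among the residues give

$$\varphi=\sum_a\frac{c_aa^2}{z^2(z-a)} .$$

The upper bound on $\|\varphi\|$ then follows by applying to $E=D(0,4\Delta)$ the rearrangement inequality

$$\int_E|z-a|^{-1}\le2\sqrt{\pi\operatorname{area}(E)} . \tag{8}$$

### Proof of Theorem 2

Suppose that the assertion fails, and let $n=|S|$. We construct many differentials that are almost aligned with $\mu_f$, and show that two of them are incompatible. Let $u=\mu_f/|\mu_f|$, with $u=1$ where $\mu_f=0$.

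*Part (i): almost aligned differentials.* Let $S'\subset S$ omit at most $\lceil\varepsilon n/2\rceil$ points. No map in $\mathcal F_{K-\eta}$ agrees with $f$ on $S'$. Hence $|S'|\ge3$, since otherwise a similarity would do. Moreover $K_0[\mu_f]>K-\eta>1$ in $T(S')$. By (F4), some $\varphi\in Q(S')$ of norm one has $I_+(\mu_f,\varphi)\ge K-\eta$.

Write $u\varphi=|\varphi|e^{i\theta}$ and $\kappa=(1+|\mu_f|)/(1-|\mu_f|)\in[1,K]$. Then

$$\frac{\big|1+\mu_f\varphi/|\varphi|\big|^2}{1-|\mu_f|^2}=\kappa\cos^2\frac\theta2+\frac1\kappa\sin^2\frac\theta2\le K-(K-1)\sin^2\frac\theta2 .$$

It follows that $\int|\varphi|\sin^2(\theta/2)\le\eta/(K-1)$. By the Cauchy–Schwarz inequality,

$$\int|\operatorname{Im}(u\varphi)|\le2\sqrt{\eta/(K-1)} .$$

Multiply $\varphi$ by a positive number so that its largest residue has modulus one. By (7),

$$\int|\operatorname{Im}(u\varphi)|\le\tau:=C\Delta^3\sqrt\eta . \tag{9}$$

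Start with $S'=S$, and repeatedly delete a point at which the residue has modulus one. We obtain $n'=\lceil\varepsilon n/2\rceil+1\ge2$ differentials $\varphi_j$ and distinct points $a_j\in S$ with these properties:

- Each $\varphi_j$ satisfies (9).
- All its residues have modulus at most one, with equality at $a_j$.
- It has no pole at $a_i$ for $i<j$.

*Part (ii): two deleted points with few neighbors.* Let $\ell_j\in[1,2\Delta]$ be the distance from $a_j$ to the nearest other $a_i$. Fix a point $z$ and an integer $s\ge0$. The points $a_j$ with $2^s\le\ell_j<2^{s+1}$ and $z\in D(a_j,4\ell_j)$ are $2^s$-separated and lie in $D(z,2^{s+3})$. There are at most $17^2$ of them.

Thus every point lies in at most $C\log\Delta$ of the disks $D(a_j,4\ell_j)$. One of these disks therefore contains at most $Cn\log\Delta/n'$ points of $S$.

Take its center and the nearest other deleted point. Call the earlier of the two $a$ and the later $a'$. Let $\varphi$ and $\psi$ be their respective differentials, and let $\ell=|a-a'|$. The disk $D(a,3\ell)$ is contained in the chosen disk, so

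$$m:=|S\cap D(a,3\ell)|\le C\varepsilon^{-1}\log\Delta . \tag{10}$$

*Part (iii): $\psi$ is small near $a$.* Let $D=D(a,1/(4n))$. The other points of $S$ have distance at least $1/2$ from $D$. On $D\setminus\{a\}$ we therefore have

$$|\psi|\le2n\le\frac1{2|z-a|}\le|\varphi|\le\frac3{2|z-a|}.$$

So $F=\psi/\varphi$ is holomorphic in $D$, and $F(a)=0$. Since $F=u\psi\,\overline{u\varphi}/|\varphi|^2$,

$$|\operatorname{Im}F|\le\frac{|\operatorname{Im}(u\psi)|+|\operatorname{Im}(u\varphi)|}{2n},\qquad\text{and hence}\qquad\int_D|\operatorname{Im}F|\le\frac\tau n .$$

The interior gradient estimate for the harmonic function $\operatorname{Im}F$ gives $|F'|\le Cn^2\tau$ for $|z-a|\le1/(8n)$. There $|F(z)|\le Cn^2\tau|z-a|$, and so

$$|\psi(z)|\le Cn^2\tau\qquad\text{for }|z-a|\le\frac1{8n} . \tag{11}$$

*Part (iv): propagation to $a'$.* The function

$$G(z)=\psi(z)\prod_{y\in S\cap D(a,3\ell)}(z-y)$$

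is holomorphic in $D(a,3\ell)$. For $|z-a|\le2\ell$, each factor of the product has modulus at most $10\Delta$. Each pole of $\psi$ outside $D(a,3\ell)$ is at distance at least one from such $z$.

Expanding $\psi$ in partial fractions gives $|G|\le n(10\Delta)^m$ on $|z-a|=2\ell$. By (11), $|G|\le Cn^2\tau(10\Delta)^m$ on $|z-a|=1/(8n)$. Finally $|G(a')|\ge1$, because the residue at $a'$ has modulus one and lattice points are 1-separated.

Hadamard's three-circle theorem, with radii $1/(8n)$, $\ell$ and $2\ell$, yields

$$1\le n(10\Delta)^m(Cn\tau)^{1/\log(16n\ell)} .$$

By (10), $\log(1/\tau)\le C\varepsilon^{-1}\log^3\Delta$. By (9), the same bound holds for $\log(1/\eta)$ with a larger $C$. This constant does not depend on $C_1$, so a large $C_1$ in (4) gives a contradiction. $\square$

### Proof of Lemma 3

If $|S|=2$, take $\varphi=0$ and a similarity. Assume $|S|\ge3$. Put $R=\rho^7$, and let $\Sigma$ be the unit sphere of $Q(S)$.

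For $\varphi\in\Sigma$ let $E=\{R\omega|\varphi|<1\}$. We estimate $\int_E|\varphi|$ in three pieces.

- The part with $|z|\ge\rho-1$ contributes at most $C\Delta^4/\rho$, by (7).
- The points of $D(0,\rho-1)$ within $\rho^{-2}$ of $\mathbb Z^2$ form a set of area at most $C\rho^{-2}$. They contribute at most $C\Delta^2/\rho$, by (7) and (8).
- On the rest of $E$ we have $\omega\ge\rho^{-4}$, and hence $|\varphi|<\rho^{-3}$. This contributes at most $\pi/\rho$.

For large $C_2$ we conclude that

$$\int_E|\varphi|<\frac\eta{2K^2}\le\frac1{K-\eta}-\frac1{K_1}. \tag{12}$$

For $0\le s\le1$ define

$$\mu_{\varphi,s}=(1-s)\nu_{R\varphi}+sk_1\bar\varphi/|\varphi| .$$

This equals $k_1\beta\,\bar\varphi/|\varphi|$, where $0\le\beta(z)\le1$ and $\beta=1$ outside $E$. By (F4) and (12),

$$\frac1{K_0[\mu_{\varphi,s}]}\le\int|\varphi|\frac{1-k_1\beta}{1+k_1\beta}\le\frac1{K_1}+\int_E|\varphi|<\frac1{K-\eta}.$$

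Therefore $[\mu_{\varphi,s}]\ne[\mu_f]$ for all $\varphi\in\Sigma$ and all $s$.

Identify $T(S)$ with the unit ball of $Q(S)$ by (F3). The class $[\mu_f]$ becomes a point $y$ with $\|y\|<k_1$. By the consequence of (F4) noted in Section 3.1, the maps $(\varphi,s)\mapsto[\mu_{\varphi,s}]$ and $\psi\mapsto[\nu_\psi]$ are continuous.

We have shown that $\varphi\mapsto[\nu_{R\varphi}]$ is homotopic to $\varphi\mapsto k_1\varphi$, as maps from $\Sigma$ to $Q(S)\setminus\{y\}$. The second map has degree one about $y$, so neither map is null-homotopic.

If $[\nu_\psi]\ne y$ for all $\|\psi\|\le R$, then $(\varphi,s)\mapsto[\nu_{sR\varphi}]$ would be a null-homotopy. Hence $[\nu_\psi]=[\mu_f]$ for some $\|\psi\|\le R$. By the definition of equivalence, $\nu_\psi$ has a solution that agrees with $f$ on $S$. $\square$

### Proof of Lemma 4

The constants $C$ in this proof do not depend on $C_3$. By (5) and (7), $\mu_g$ is $\rho^C$-Lipschitz and vanishes for $|z|\ge\rho$. So (3) holds with Hölder constant $\rho^C$.

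Let $y,y'$ be the points in the definition of a model map. Inequality (2), based at $y$, gives $|g|\le\rho^C$ for $|z|\le2\rho$. For $|z|>\rho$ the map is conformal, so $g=Az+B+O(1/z)$ with $A\ne0$.

Cauchy's formula on $|z|=2\rho$ gives $|A|,|B|\le\rho^C$. The maximum principle for $z(g-Az-B)$ gives

$$|g(z)-Az-B|\le\rho^C/|z|\qquad(|z|\ge2\rho).$$

Assertions (1) and (2) follow for large $C_3$.

We next show that

$$|\partial g|\ge\rho^{-C}\quad\text{everywhere}. \tag{13}$$

Choose $r=\rho^{-C}\le1$ so that $\sigma$ varies by at most one on every disk of radius $r$. Let $|z|\le2\rho$. One of $g(y),g(y')$ has distance at least $1/4$ from $g(z)$. By (2) and (3),

$$\frac1{4H}\Big(\frac r{4\rho}\Big)^K\le|g(z+r)-g(z)|\le2e\,r\,|\partial g(z)| .$$

This proves (13) for $|z|\le2\rho$. The maximum principle for $1/g'$, which is holomorphic at infinity, proves it elsewhere.

Now take a triangle as in assertion (3) of the lemma, with a vertex $z_0$, and put $\kappa=|\partial g(z_0)|$. Use the Hölder bound on $\sigma$ and the Lipschitz bound on $\mu_g$. For large $C_3$, both $\partial g$ and $\bar\partial g=\mu_g\partial g$ vary by at most $\rho^Ch^\alpha\kappa$ on the triangle.

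At the vertices, $\Phi$ therefore differs from the first-order Taylor polynomial of $g$ at $z_0$ by at most $\rho^Ch^{1+\alpha}\kappa+2h^2$. By (13), the second term can be absorbed in the first. The triangle is right isosceles with legs $h$, so with $\beta=\rho^Ch^\alpha$,

$$|\partial\Phi|\ge(1-\beta)\kappa,\qquad|\bar\partial\Phi|\le(k_1+\beta)\kappa .$$

Finally, $k-k_1\ge\eta/(K+1)^2\ge1/(C\rho)$. For large $C_3$ we have $\beta\le(k-k_1)/2$, and the triangle is admissible. $\square$

### Proof of Lemma 5

Note that $\rho\le1/h\le M$ and $1/M\le d\le M$. We use the following observation twice.

Suppose $F$ is holomorphic and bounded by $M^C$ on $D(0,2)$. Its $i$th Taylor coefficient has modulus at most $M^C2^{-i}$. Truncate the series at degree $O(\log M)$, and round the coefficients to a rational grid of spacing $M^{-O(1)}$. This approximates $F$ on the closed unit disk to any prescribed accuracy $M^{-C'}$. The possible results lie in an explicit family of $2^{O(\log^2M)}$ polynomials.

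Let $g$ be a model map as in the lemma, with $\mu_g=\nu_\varphi$. Use the coordinate $\zeta=(z-x)/d$, and put

$$\chi(\zeta)=\min\big(1,\max(0,2-2|\zeta|)\big),\qquad\mu(\zeta)=\chi(\zeta)\,\nu_\varphi(x+d\zeta).$$

Then $\mu$ is $M^C$-Lipschitz and supported in the closed unit disk. Let $w$ be its principal solution. Let $m=M^{C_4}$, with an integer $C_4$ to be chosen last.

*Part (i): describing $w$.* Let $a$ be the point of $S$ in $D(x,4d)$, or $a=0$ if there is none. The function $(z-a)\varphi(z)$ is holomorphic in $D(x,4d)$. By its partial fractions and (7), it is bounded by $M^C$ in $D(x,2d)$. For $|\zeta|\le1$ it is therefore within $1/m$ of a polynomial $P(\zeta)$ from an explicit family as above.

Since $\omega(z)/|z-a|\le1$ and $\Theta$ is 1-Lipschitz, the function

$$\chi(\zeta)\,k_1\Theta\Big(\frac{\omega(z)P(\zeta)}{z-a}\Big)$$

is within $1/m$ of $\mu$. Sample it at the centers of the squares of side $1/m$ that tile $[-1,1]^2$. Round the samples, with error at most $1/m$, to rational values of modulus at most $k$. The resulting step function is within $M^C/m$ of $\mu$.

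By Lemma 6 below, the pair $(a,P)$ lets us compute $w$ at any of the required points within $M^Cm^{-\alpha}$, in time $M^{O(1)}$. The constant in this error does not depend on $C_4$.

*Part (ii): describing $g$ in terms of $w$.* Put

$$\hat w=\frac{w-w(0)}{2H\,\big(w(1/\Lambda)-w(0)\big)} .$$

By (F2) and Hölder's inequality, $|w(\zeta)-\zeta|\le C$ everywhere. Hence $|w(\zeta_0)-w(0)|\ge1$ for some $|\zeta_0|\le C$, and (2) gives $|w(1/\Lambda)-w(0)|\ge1/C$. So we can also compute $\hat w$ within $M^Cm^{-\alpha}$.

Again by (2), $|\hat w|\le1/2$ for $|\zeta|\le1/\Lambda$, whereas

$$|\hat w|\ge\frac{(\Lambda/2)^{1/K}}{2H^2}\ge2\qquad\text{for }|\zeta|=\tfrac12 .$$

Thus $\hat w(D(0,1/2))$ contains $D(0,2)$.

On $D(0,1/2)$ the maps $\hat w$ and $\zeta\mapsto g(x+d\zeta)$ have the same coefficient. By (F1), $g(x+d\zeta)=G(\hat w(\zeta))$ there, with $G$ holomorphic. By Lemma 4(1), $|G|\le M^C$ on $D(0,2)$. On the closed unit disk, $G$ is therefore within $h^2/2$ of a polynomial $\tilde P$ from a second explicit family. This polynomial is $M^C$-Lipschitz there, independently of $C_4$.

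For large $C_4$, applying $\tilde P$ to the computed values of $\hat w$ gives $g$ within $h^2$ at every vertex of $D(x,d/\Lambda)$.

*Part (iii): the list.* Carry out this computation for every triple $(a,P,\tilde P)$ with $a\in\mathbb G$. Discard a triple if its computed denominator in $\hat w$ is zero. There are $2^{O(\log^2M)}$ triples, and each takes time $M^{O(1)}$. The enumeration does not depend on $S$ or $g$. $\square$

It remains to justify the computation of $w$. The method is the usual Neumann iteration, used numerically for example by Daripa [1993]. We include the error bound that we need.

**LEMMA 6.** *Let $\mu$ be $L$-Lipschitz and supported in the closed unit disk, with $L\ge1$ and $|\mu|\le k$. Let $m$ be an integer with $m^\alpha\ge CL$. Let $\nu$ vanish outside $X=[-1,1]^2$ and be a rational constant on each of the $4m^2$ grid squares of $X$. Suppose that $|\nu|\le k$ and $|\nu-\mu|\le L/m$. Given $\nu$ and a rational $\zeta\in X$, one can compute the principal solution of $\mu$ at $\zeta$ within $CLm^{-\alpha}$, in time polynomial in $m$ and the input length.*

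*Proof.* Let $w=z+\mathcal Cu$ be as in (F2). Then $\|u\|_\gamma\le C$ and $\|\partial w\|_{L^\gamma(X)}\le C$. Let $\Pi$ denote averaging over the grid squares. It has norm one on $L^\gamma$. Hence the equation

$$\tilde u=\nu(1+\Pi\mathcal B\tilde u) \tag{14}$$

is a fixed-point equation for a contraction with ratio at most $k\|\mathcal B\|<1$. Its solution is a step function. Subtracting (14) from $u=\mu\,\partial w$ gives

$$u-\tilde u=(\mu-\nu)\partial w+\nu(\partial w-\Pi\partial w)+\nu\,\Pi\mathcal B(u-\tilde u).$$

By (3) and the assumption on $m$, we have $|\partial w-\Pi\partial w|\le CLm^{-\alpha}|\partial w|$ on $X$. It follows that $\|u-\tilde u\|_\gamma\le CLm^{-\alpha}$. Since $\gamma>2$, Hölder's inequality gives

$$|w(\zeta)-\zeta-\mathcal C\tilde u(\zeta)|\le CLm^{-\alpha}.$$

Equation (14) is a linear system in $4m^2$ unknowns. Its matrix is formed from $\nu$ and the numbers $m^2\int_Y\partial\,\mathcal C1_{Y'}$, where $Y,Y'$ are grid squares. By Green's formula, these are multiples of contour integrals of the $\alpha$-Hölder function $\mathcal C1_{Y'}$. The values of this function are integrals of the kernel $1/(\pi z)$, whose singular part is controlled by (8).

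Riemann sums therefore give all these quantities within any fixed inverse power of $m$, in polynomial time. Because (14) is a contraction, $O(\log m)$ iterations with rounding of this order give $\tilde u$ within $1/m$ in $L^\gamma$. Finally, $\mathcal C\tilde u(\zeta)$ is a sum of $4m^2$ terms of the kind just computed. $\square$
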